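# Convergence of a distributed OPF algorithm with arbitrarily varying step sizes below an explicit bound

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Devane and Lestas proposed a dual decomposition algorithm with local auxiliary variables for the semidefinite relaxation of the Optimal Power Flow (OPF) problem. Their convergence theorem bounds the step sizes $\alpha_n$ in terms of the trajectory and an unknown solution. We replace this bound by an explicit number $\bar\alpha$ that depends only on the regularization parameter $\rho>0$. Let $\rho\le 2/3$ or $\rho\ge3$, and let the steps vary arbitrarily in $(0,\bar\alpha]$. We prove that the algorithm converges from every starting value, on every network whose Lagrangian has a saddle point, if and only if $\sum_n\alpha_n(\bar\alpha-\alpha_n)=\infty$. For the other values of $\rho$, the same criterion holds provided that also $\alpha_n\le2/(3\rho)$. Under this additional bound we obtain, for every $\rho$, a last-iterate rate for the residual whose constant is independent of the network.**

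## I. Introduction

When a power network is divided among competing operators, it is desirable to solve the OPF problem without exchanging internal data. Devane and Lestas [1] apply dual decomposition to the convex relaxation of [2], [3], and regularize each regional problem by local auxiliary variables. Their main result [1, Theorem 5] asserts convergence to the set of fixed points for sufficiently small time-varying steps $\alpha_n$. As they point out, their bound on $\alpha_n$ cannot be evaluated in advance. No rate is given.

Related proximal schemes have been studied for multi-path routing [4] and in continuous time [5]. The closest results concern the golden ratio primal-dual algorithm of Chang and Yang [6]. For a constant step $\alpha<1/\rho$, the algorithm of [1] is that method with primal step $\tau=1/\rho$, dual step $\sigma=\alpha$, averaging parameter $\psi=1/(1-\rho\alpha)$, and a coupling matrix with $\|A\|^2=2$. The widest published convergence condition known to us is that of [7],

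$$\tau\sigma\|A\|^2<\frac{\psi(2+2\psi-\psi^2)}{1+\psi},\qquad 1<\psi<1+\sqrt3 .$$

It requires $\rho\alpha<0.634$ and $\alpha(2-\rho\alpha)<3\rho/2$. For equality constraints, [6] also considers a variant with an extra relaxation step and fixed $\psi\le2$. The linesearch and adaptive versions [8], [9] keep $\psi$ fixed and select the steps by particular rules. In [1], by contrast, a change in $\alpha_n$ changes the averaging as well.

In this paper we impose no relation between successive steps. Define

$$\bar\alpha=\frac{1-\sqrt{\max\{1-2\rho^2,0\}}}{\rho},\qquad \Theta_n=\sum_{k=0}^n\alpha_k(\bar\alpha-\alpha_k),$$

and suppose that

$$0<\alpha_n\le\bar\alpha,\qquad\text{and also }\ \alpha_n\le \frac{2}{3\rho}\ \text{ if }\ \frac23<\rho<3. \tag{1}$$

We show that convergence on all networks with a saddle point is then equivalent to $\Theta_n\to\infty$. If this holds and $\alpha_n\le2/(3\rho)$, the residual of the last iterate is $o(\Theta_n^{-1/2})$. For every $\rho$, the range (1) strictly contains the constant-step range of [7]. It is the largest possible when $\rho\le2/3$ or $\rho\ge3$. For the remaining $\rho$ it covers at least two thirds of the largest possible range, which we do not determine.

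The criterion and the rate have the form familiar from Krasnosel'skii–Mann iterations of nonexpansive maps [10], [11]. That theory does not apply here. The underlying map is an Arrow–Hurwicz step, whose iterates can fail to converge [12], and it need not be nonexpansive in any inner-product norm (Remark 1). For moderate steps we instead construct a monotone residual, using a quadratic form of a kind standard for primal-dual methods (e.g. [13]). For steps up to $1/\rho$ we combine convexity inequalities over all lags, an idea due to Zames and Falb [14]. Their frequency-domain argument needs time invariance, which we replace by a unitary dilation [15] of the time-varying averaging operator.

Section II describes the problem and the algorithm. Section III contains the estimates, a network showing their sharpness, and the main result, Theorem 5. Section IV concludes.

## II. Formulation of the problem

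### A. The relaxed OPF problem

We use the model of [1]. Every tie-line between two regions is cut at its midpoint, and each half ends in a dummy bus. Region $\mathcal I$ has a positive semidefinite matrix variable $W^{\mathcal I}$, which relaxes the outer product of its voltage vector. We take it to be Hermitian; the real form used in [1] is equivalent. Power injections and squared voltage magnitudes are linear in $W^{\mathcal I}$, and the squared magnitudes sum to its trace.

Let $\mathcal R$ be the closed convex set of collections $W=(W^{\mathcal I})$ that meet the loads and the finite power and voltage limits at the physical buses. Let $f(W)$ be the convex quadratic generation cost. The linear map $T$ lists the triple $(P,Q,\pm|V|^2)$ at every dummy bus, with opposite signs on the two halves of a tie-line. The matrix $A$ adds the two triples of each tie-line, so $AA^T=2I$. The problem is

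$$\underset{W\in\mathcal R}{\text{minimize}}\ f(W)\quad\text{subject to}\quad AT(W)=0. \tag{2}$$

*Assumption 1:* The Lagrangian $f(W)+\langle\lambda,AT(W)\rangle$, with $W\in\mathcal R$, has a saddle point.

This holds under the Slater condition of [1]. We write $f_*$ for the optimal value. The tree topology assumed in [1] serves to relate (2) to the physical problem and is not used below.

### B. Distributed solution

**Algorithm 1** ([1]). Given $\rho>0$ and $(z_0,\lambda_0)$, iterate

$$\begin{aligned}
W_{n+1}&\in\operatorname*{argmin}_{W\in\mathcal R}\ f(W)+\langle\lambda_n,AT(W)\rangle+\tfrac\rho2|T(W)-z_n|^2,\\
\lambda_{n+1}&=\lambda_n+\alpha_nAT(W_{n+1}),\\
z_{n+1}&=z_n+\rho\alpha_n\big(T(W_{n+1})-z_n\big).
\end{aligned}$$

The minimization splits over the regions. We measure progress by the Euclidean residual

$$\Delta_n=\big|\big(T(W_{n+1})-z_n,\ AT(W_{n+1})\big)\big|,$$

which dominates the stopping quantity of [1]. Put

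$$B=A/\rho,\quad \kappa=2/\rho^2,\quad \beta_n=\rho\alpha_n,\quad s_n=(z_n,\lambda_n),\quad x_n=T(W_{n+1}),$$

so that $BB^T=\kappa I$. Let $\Phi(x)=\inf\{f(W):W\in\mathcal R,\ T(W)=x\}$.

*Theorem 1:* Under Assumption 1, $\Phi$ is proper, closed and convex, $f(W_{n+1})=\Phi(x_n)$, and $s_{n+1}=s_n+\beta_nF(s_n)$, where

$$F(z,\lambda)=(x-z,Bx),\qquad x=\operatorname{prox}_{\Phi/\rho}(z-B^T\lambda).$$

The zeros of $F$, which we call fixed points, are the pairs with $Az=0$ and $-A^T\lambda\in\partial\Phi(z)$. At least one exists, and each has $\Phi(z)=f_*$.

*Proof:* The physical voltages are bounded on $\mathcal R$, and the dummy voltages appear in $T(W)$. Hence each set $\{W\in\mathcal R:|T(W)|\le t\}$ is compact. It follows that the convex function $\Phi$ is proper and closed, and that its infimum is attained when finite. Minimizing first over $W$ with $T(W)$ fixed gives the iteration. The equation $F=0$ is the optimality system for minimizing $\Phi$ on $\ker A$, and it is solvable by Assumption 1. ■

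## III. Convergence analysis

Assumption 1 holds throughout, and $0<\beta_n\le1$. Constants $C$ depend only on $\rho$ and on the parameters $b,c$ below, which will be chosen in terms of $\rho$.

Choose any fixed point $(z_*,\lambda_*)$. Subtract $z_*$ from $z_n$ and $x_n$, and $\lambda_*$ from $\lambda_n$, keeping the same symbols. The function

$$g(x)=(\Phi(z_*+x)-f_*)/\rho+\langle\lambda_*,Bx\rangle$$

satisfies $g\ge g(0)=0$, and its conjugate $g^*$ is also nonnegative. The iteration reads

$$\begin{gathered}p_n=z_n-x_n,\qquad r_n=Bx_n,\qquad y_n=p_n-B^T\lambda_n,\\ F_n=(-p_n,r_n),\qquad s_{n+1}=s_n+\beta_nF_n,\end{gathered} \tag{3}$$

with $y_n\in\partial g(x_n)$. Writing $g_n=g(x_n)$ and $h_n=g^*(y_n)$, we have

$$\langle y_j,x_n\rangle\le h_j+g_n,\quad\text{with equality if }j=n. \tag{4}$$

For any sequence let $\dot u_n=(u_{n+1}-u_n)/\beta_n$. Proximal maps are nonexpansive, so $|x_n|+|y_n|+|F_n|\le C|s_n|$ and $|\dot y_n|\le C|F_n|$. Moreover,

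$$\dot x_n+\dot p_n=-p_n,\qquad \dot y_n=\dot p_n-B^Tr_n,\qquad \mu_n:=\langle\dot y_n,\dot x_n\rangle\ge0. \tag{5}$$

Since $g(z_n)$ may be infinite, we use a substitute for it. Fix a horizon $N$, let $M=\sup_{n\le N}|s_n|$, and set

$$\gamma_0=|z_0|\sup_{j\le N}|y_j|,\qquad \gamma_{n+1}=(1-\beta_n)\gamma_n+\beta_ng_n .$$

By (4) and induction on $n$, we have $\langle y_j,z_n\rangle\le h_j+\gamma_n$ for $j\le N$. Within the horizon, the following gaps are therefore nonnegative:

$$\begin{aligned}D_n&=h_n+\gamma_n-\langle y_n,z_n\rangle,\\ D_n'&=h_{n+1}+\gamma_n-\langle y_{n+1},z_n\rangle,\\ e_n&=h_{n+1}+g_n-\langle y_{n+1},x_n\rangle .\end{aligned}$$

Both $\gamma_0$ and $D_0$ are at most $C|s_0|M$. Substitution and (4) give

$$D_{n+1}=(1-\beta_n)D_n'+\beta_ne_n,\qquad D_n'=D_n+e_n-\beta_n\langle\dot y_n,p_n\rangle,\qquad e_n\le\beta_n^2\mu_n. \tag{6}$$

For $c>0$ with $\kappa c^2<1$, define

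$$\begin{aligned}E(z,\lambda)&=|z|^2+|\lambda|^2-2c\langle\lambda,Bz\rangle,\\ Q_\beta(z,\lambda)&=(1-\beta)E(z,\lambda)+(1-2c)(|z|^2-|\lambda|^2).\end{aligned}$$

The form $E$ is positive definite. By (3), the increments of $|s_n|^2$ and of $\langle\lambda_n,Bz_n\rangle$ are respectively

$$-2\beta_n\big(|p_n|^2+\langle y_n,x_n\rangle\big)+\beta_n^2|F_n|^2$$

and

$$\beta_n\big(|r_n|^2-|p_n|^2+(1-\beta_n)\langle r_n,Bp_n\rangle+\langle y_n,p_n\rangle\big).$$

Consequently

$$E(s_{n+1})-E(s_n)=-\beta_n\big[2\langle y_n,x_n+cp_n\rangle+Q_{\beta_n}(F_n)\big]. \tag{7}$$

The dotted sequences also satisfy the linear relations (3), with $\dot s_n=F_n$. Applying (7) to them and using (5) yields

$$E(F_{n+1})-E(F_n)=-\beta_n\big[2(1-c)\mu_n-2c\langle\dot y_n,p_n\rangle+Q_{\beta_n}(\dot F_n)\big]. \tag{8}$$

Our first estimate rests on a monotone residual.

*Theorem 2:* Let $b,c\in(0,1)$ satisfy

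$$\kappa c^2<1,\qquad c(1+b+b^2)<1,\qquad (1-2c)^2\le(1-b)^2(1-\kappa c^2). \tag{9}$$

Suppose that $\beta_n\le b$ for all $n$, and put $\theta_n=\beta_n(b-\beta_n)$. Then $\sup_n|s_n|\le C|s_0|$, and there is a nonincreasing sequence $\Psi_n\ge E(F_n)$ with $\sum_n\theta_n\Psi_n\le C|s_0|^2$.

*Proof:* With $d=1-2c$, we have

$$Q_b(z,\lambda)\ge(1-b+d)|z|^2+(1-b-d)|\lambda|^2-2c(1-b)\sqrt\kappa\,|z||\lambda| .$$

The right side is nonnegative by (9). Hence $Q_\beta=Q_b+(b-\beta)E\ge(b-\beta)E$.

Define $\Psi_n=E(F_n)+2cD_n$. By (6),

$$D_{n+1}-D_n=-\beta_nD_n'+(1+\beta_n)e_n-\beta_n\langle\dot y_n,p_n\rangle .$$

Add $2c$ times this to (8). The inner products cancel, and $e_n\le\beta_n^2\mu_n$ gives

$$\Psi_n-\Psi_{n+1}\ge\theta_nE(\dot F_n)+2c\beta_nD_n'+2\big(1-c(1+b+b^2)\big)\beta_n\mu_n\ge0. \tag{10}$$

Next, (5) and (6) give $D_n'-D_n=e_n+\beta_n\mu_n+\beta_n\langle\dot y_n,\dot p_n\rangle$, and so

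$$\begin{aligned}\beta_nD_n+b(D_{n+1}-D_n)&=(b-\beta_n)(D_n'-D_n)+(1-b)\beta_nD_n'+b\beta_ne_n\\&\le\beta_n(D_n'+3\mu_n)+C\theta_n|F_n||\dot F_n| .\end{aligned}$$

By Young's inequality and (10), there is a constant $C_1$ such that

$$2c\big[\beta_nD_n+b(D_{n+1}-D_n)\big]\le\tfrac12\theta_nE(F_n)+C_1(\Psi_n-\Psi_{n+1}). \tag{11}$$

In (7) we have $\langle y_n,x_n+cp_n\rangle=(1-c)\langle y_n,x_n\rangle+c\langle y_n,z_n\rangle\ge-cD_n$. Together with (11), this shows that $\mathcal V_n=E(s_n)+2cbD_n+C_1\Psi_n$ satisfies

$$\mathcal V_{n+1}\le\mathcal V_n-\tfrac12\theta_nE(F_n),\qquad n<N .$$

Thus $M^2\le C\mathcal V_0\le C|s_0|M$ for every finite $N$, which proves the bound on $s_n$.

We may now take $N=\infty$. Summing the last display gives $\sum\theta_nE(F_n)\le C|s_0|^2$. Summing (11) then gives $\sum\beta_nD_n\le C|s_0|^2$. Since $\theta_n\le\beta_n$, the result follows. ■

Condition (9) keeps $\beta_n$ away from 1. To reach that value we need some properties of a fixed high-pass filter. Write $t_+=\max\{t,0\}$.

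*Lemma 1:* Let $\varphi(\omega)=(2-2\cos\omega-\frac29)_+=\sum_{k\in\mathbb Z}\varphi_ke^{ik\omega}$, and let $a_k=\varphi_k-\varphi_{k+1}$ for $k\ge0$. Then $\sum|\varphi_k|<\infty$ and

$$\varphi_0\ge\tfrac{16}9,\qquad a_0\ge\tfrac{25}9,\qquad -1\le a_1<0,\qquad \sum_{k\ge2}|a_k|\sqrt{k+1}\le0.32 .$$

*Proof:* The coefficients are summable because $\varphi$ is continuous and piecewise smooth. We have

$$\varphi(\omega)=\tfrac{16}9-2\cos\omega+\big(\tfrac29-4\sin^2\tfrac\omega2\big)_+ ,$$

which gives the bound on $\varphi_0$. Define $\omega_0\in(0,\frac12)$ by $\sin^2(\omega_0/2)=1/18$. Then $a_0=\frac{25}9+\delta_0$, $a_1=-1+\delta_1$, and $a_k=\delta_k$ for $k\ge2$, where

$$\delta_k=\frac2\pi\int_0^{\omega_0}\chi(\omega)\sin\big((k+\tfrac12)\omega\big)\,d\omega,\qquad \chi(\omega)=\tfrac29\sin\tfrac\omega2-4\sin^3\tfrac\omega2 .$$

The function $\chi$ is nonnegative on $[0,\omega_0]$ and vanishes at both ends. In particular $\delta_0,\delta_1\ge0$. The substitution $t=\sin(\omega/2)$ gives $\int\chi\le\frac{2}{324}\sqrt{18/17}$, so $|\delta_k|\le0.0041$.

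Also $\chi''=-\frac94\chi-\frac{50}9\sin\frac\omega2\le0$, $\chi'(0)=\frac19$ and $|\chi'(\omega_0)|\le\frac29$. Two integrations by parts give

$$|\delta_k|\le\tfrac2\pi\big(\tfrac29+\tfrac13\big)(k+\tfrac12)^{-2}\le0.354\,(k+\tfrac12)^{-2}.$$

Using the first bound for $k\le8$ and the second for $k\ge9$, we obtain

$$\sum_{k\ge2}|a_k|\sqrt{k+1}\le0.0041\cdot17+0.354\cdot1.03\int_9^\infty t^{-3/2}\,dt<0.32 .\qquad ■$$

*Theorem 3:* Let $\rho\ge3$, let $0<\beta_n\le1$, and put $\theta_n=\beta_n(1-\beta_n)$. Then

$$\sup_n|s_n|^2+\sum_n\theta_n|F_n|^2\le C|s_0|^2 .$$

*Proof:* Here $\kappa\le2/9$. Take $c=1/2$, fix a finite horizon $N$, and put

$$\varepsilon=|s_0|M+\max_{0\le n\le N}E(s_n)-E(s_N).$$

*Step 1: the averaging operator.* Prepend two artificial steps by setting

$$s_{-2}=0,\qquad \beta_{-2}=\beta_{-1}=1,\qquad x_{-2}=B^T\lambda_0/\kappa-z_0,\qquad x_{-1}=z_0 .$$

Define the other vectors at these indices by (3). These steps lead to $s_0$, and all new vectors have norm at most $C|s_0|$. For $n<0$ put $g_n=|x_n|\max_{j\le N}|y_j|$ and $h_n=|y_n|\max_{j\le N}|x_j|$. The inequality in (4) then holds for all $-2\le j,n\le N$.

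Unless otherwise marked, sums over $n$ now run from $-2$ to $N-1$. Give sequences on this range the inner product $(u|v)=\sum\beta_n\langle u_n,v_n\rangle$, with norm $\|\cdot\|$. Define

$$(Lu)_{-2}=0,\qquad (Lu)_{n+1}=(1-\beta_n)(Lu)_n+\beta_nu_n ,$$

which also specifies a terminal value $(Lu)_N$. The operator $L$ is nilpotent and has nonnegative entries, with row sums at most one. For a nonnegative scalar sequence $u$, telescoping gives

$$\sum\beta_n(Lu)_n\le\sum\beta_nu_n. \tag{12}$$

Telescoping $\langle(Lu)_n,(Lv)_n\rangle$ gives

$$\begin{aligned}[u,v]&:=(u|v)-(Lu|Lv)\\&=\langle(Lu)_N,(Lv)_N\rangle+\sum\theta_n\langle(u-Lu)_n,(v-Lv)_n\rangle .\end{aligned}$$

This form is positive semidefinite, so $L$ is a contraction. Write $[u]=[u,u]^{1/2}$.

With $\ell=\lambda+r$, the relations (3) become

$$z=Lx,\qquad\lambda=L\ell,\qquad r=Bx=\ell-L\ell,\qquad y=Lx-x-B^TL\ell. \tag{13}$$

Set $\xi=[x]$ and $\eta=[\ell]$. The quantity we need to bound is

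$$\xi^2+\eta^2=|s_N|^2+\sum\theta_n|F_n|^2 .$$

*Step 2: correlations.* Let $K=\sum\beta_n(g_n+h_n)\ge0$. For $k\ge0$ put

$$K_k=(L^ky|x),\qquad G_k=[x,L^kx],\qquad H_k=[\ell,L^{k+1}\ell].$$

By (4), (12) and the row sums of $L$, both $K_k$ and $(y|L^{k+1}x)$ are at most $K$. By (13),

$$\begin{aligned}K_k&=(L^{k+1}x-L^kx\,|\,x)-(L^{k+1}\ell\,|\,\ell-L\ell),\\ (y|L^{k+1}x)&=(Lx-x\,|\,L^{k+1}x)-(L\ell\,|\,L^{k+1}\ell-L^{k+2}\ell).\end{aligned} \tag{14}$$

The two lines add up to $-G_k-H_k$. Using also the equality in (4) for $n\ge0$, we find

$$-K-G_k-H_k\le K_k\le K,\qquad K_0\ge K-C\varepsilon. \tag{15}$$

*Step 3: growth of $G_k$ and $H_k$.* Define

$$\mathcal E_k=E\big((L^ks)_N\big)+\sum\theta_nE\big((L^kF)_n\big).$$

Then $\mathcal E_0=G_0+H_0\le\xi^2+\eta^2+\sqrt\kappa\,\xi\eta$. Completing squares shows that

$$E(z,\lambda)\ge(1-\kappa/4)\max\{|z|^2,|\lambda-Bz|^2\}.$$

Since $L^{k+1}\ell=L^k\ell-BL^kx$, it follows that

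$$[L^kx]^2\le\tfrac{18}{17}\mathcal E_k,\qquad [L^{k+1}\ell]^2\le\tfrac{18}{17}\mathcal E_k. \tag{16}$$

We control $\mathcal E_k$ through the variation of $m_n=E(F_n)$. For $0\le n<N$, (6) gives $\beta_n\langle\dot y_n,p_n\rangle\le D_n+\mu_n$, while (5) gives

$$\langle\dot y_n,p_n\rangle=-\mu_n-|\dot p_n|^2+\langle B^Tr_n,\dot p_n\rangle\le\tfrac\kappa4|r_n|^2 .$$

Add the first inequality to $1-\beta_n$ times the second, and insert the result in (8). As $Q_{\beta_n}\ge0$, we get

$$m_{n+1}-m_n\le\beta_nD_n+\tfrac\kappa4\theta_n|r_n|^2 .$$

The recursion for $\gamma_n$ gives $\sum_{n=0}^{N-1}\beta_n\gamma_n\le\gamma_0+\sum\beta_ng_n$. By (14) with $k=0$, therefore,

$$\sum_{n=0}^{N-1}\beta_nD_n\le K-(y|Lx)+C\varepsilon\le2K+\mathcal E_0+C\varepsilon .$$

The total decrease of a nonnegative sequence is at most its first term plus its total increase. Since $\sum\theta_n|r_n|^2\le\eta^2$, we conclude that

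$$\Gamma:=\sum(m_n-m_{n+1})_+\le2K+\mathcal E_0+\tfrac1{18}\eta^2+C\varepsilon .$$

The sequence $q=Lm-m$ has $q_{-2}\le0$ and $q_{n+1}=(1-\beta_n)q_n+m_n-m_{n+1}$. Taking positive parts and summing gives $\sum\beta_n(q_n)_+\le\Gamma$. Since $L^km-m=\sum_{j=0}^{k-1}L^jq$, Jensen's inequality and (12) yield

$$\sum\theta_nE\big((L^kF)_n\big)\le\sum\theta_n(L^km)_n\le\sum\theta_nm_n+k\Gamma .$$

Jensen's inequality also gives $E((L^ks)_N)\le E(s_N)+C\varepsilon$. Hence $\mathcal E_k\le(k+1)S$ for all $k$, where

$$S=2K+\xi^2+1.06\,\eta^2+0.48\,\xi\eta+C\varepsilon$$

with a suitable constant $C$. By (16),

$$|G_k|\le1.03\,\xi\sqrt{(k+1)S},\qquad |H_k|\le1.03\,\eta\sqrt{(k+1)S}. \tag{17}$$

*Step 4: filtering.* The theorem of Sz.-Nagy [15] states that a contraction $L$ on a Hilbert space has a unitary dilation. That is, there is a unitary $U$ on a larger space such that $(U^ku|v)=(L^ku|v)$ for all $k\ge0$ and all $u,v$ in the original space. Apply it to scalar sequences, complexifying if necessary, and let $U$ act on each coordinate. Then $U$ commutes with $B$.

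We have $L^{k+1}\ell=L\ell-\sum_{j=1}^kL^jr$ and $2(L\ell|r)=\eta^2-\|r\|^2$. The first line of (14) thus becomes

$$K_k+\tfrac12\eta^2=\big((U^{k+1}-U^k)x\,|\,x\big)+\tfrac12\|r\|^2+\sum_{j=1}^k(U^jr|r).$$

Multiply by $a_k$ and sum over $k\ge0$. Rearrangement is justified because $\sum|a_k|<\infty$ and $L$ is nilpotent. With $\varphi(U)=\sum_{k\in\mathbb Z}\varphi_kU^k\succeq0$, the result is

$$\begin{aligned}\sum_{k\ge0}a_kK_k+\tfrac{\varphi_0}2\eta^2&=\tfrac12(\varphi(U)r|r)-\tfrac12\big((2I-U-U^{-1})\varphi(U)x\,|\,x\big)\\&\le-\tfrac12\|\varphi(U)x\|^2 .\end{aligned} \tag{18}$$

The inequality uses $r=Bx$, $\|B\|^2\le\frac29$, and $(2-2\cos\omega-\frac29)\varphi=\varphi^2$.

Now let $w=(U-L)x$. For $u$ in the original space, the dilation property gives

$$(U^ku|w)=[L^{k-1}u,x]\quad(k\ge1),\qquad (U^ku|w)=0\quad(k\le0).$$

Consequently $\|w\|^2=\xi^2$ and $(Uw|w)=0$, so $\|U^{-1}w-w\|^2=2\xi^2$. The same formulas give

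$$\sum_{k\ge0}a_kG_k=\big(\varphi(U)x\,|\,U^{-1}w-w\big)\le\|\varphi(U)x\|^2+\tfrac12\xi^2 .$$

Combining this with (18), we arrive at

$$\sum_{k\ge0}a_k\big(K_k+\tfrac12G_k\big)+\tfrac{\varphi_0}2\eta^2\le\tfrac14\xi^2. \tag{19}$$

*Step 5: conclusion.* By (15),

$$-K-\tfrac12|G_k|-|H_k|\le K_k+\tfrac12G_k\le K+\tfrac12|G_k| .$$

Move the terms with $k\ge1$ in (19) to the right. Since $a_1<0$, the quantity $H_1$ does not appear, and we obtain

$$\Big(a_0-\sum_{k\ge1}|a_k|\Big)K+\Big(\frac{a_0}2-\frac14\Big)\xi^2+\frac{\varphi_0}2\eta^2\le\frac12\sum_{k\ge1}|a_kG_k|+\sum_{k\ge2}|a_kH_k|+C\varepsilon .$$

Lemma 1 and (17) now give

$$\begin{aligned}1.5K+1.13\,\xi^2+0.88\,\eta^2&\le(0.9\,\xi+0.33\,\eta)\sqrt S+C\varepsilon\\&\le0.4S+0.625(0.9\,\xi+0.33\,\eta)^2+C\varepsilon .\end{aligned}$$

Substituting for $S$ leaves

$$0.7K+0.22\,\xi^2+0.38\,\eta^2-0.57\,\xi\eta\le C\varepsilon .$$

The quadratic form is positive definite, because $0.57^2<4\cdot0.22\cdot0.38$. Hence

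$$|s_N|^2+\sum\theta_n|F_n|^2\le C\varepsilon. \tag{20}$$

Whenever $E(s_N)=\max_{0\le n\le N}E(s_n)$, we have $\varepsilon=|s_0|M\le C|s_0||s_N|$, so $|s_N|\le C|s_0|$. Every running maximum of $E(s_n)$ is attained at such an index, and therefore $\sup_n|s_n|\le C|s_0|$. It follows that $\varepsilon\le C|s_0|^2$ for every $N$, and (20) completes the proof. ■

The obstructions to convergence already occur on a very small network.

*Theorem 4:* There is a two-region network, satisfying Assumption 1 and Slater's condition, with the following property. In each of the cases below, Algorithm 1 fails to approach the set of fixed points from some starting value:

1. the steps satisfy (1) and $\Theta_n$ is bounded;
2. $\alpha_n=\bar\alpha$ for all $n$;
3. $1/2\le\rho^2<2/3$, and the step is a constant sufficiently close to $\bar\alpha$ from below.

*Proof:* Each region has one generator bus with unit real load, no reactive load, and cost $P_g$. The limits are $0\le P_g\le\frac54$, $|Q_g|\le2$ and $\frac12\le|V|^2\le2$. Each half of the tie-line has admittance $-i$. Label the generator bus 1 and the dummy bus 2. The injections are

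$$P+iQ=i(W_{22}-W_{21}),\qquad P_g-1+iQ_g=i(W_{11}-W_{12}).$$

Thus $P_g=1-P$ and $P\in[-\frac14,1]$. Every such $P$ is attained with $Q=0$ and $W_{22}=1$, by taking $W_{11}=2$ and $W_{12}=1-iP$. The choice $W_{11}=\frac32$, $W_{12}=W_{22}=1$ is strictly feasible.

Return to the untranslated variables. Suppose that the two auxiliary triples are $(\zeta,0,\pm1)$ and that $\lambda=(1+\rho u,0,0)$. The regional minimizers then have triples $(P,0,\pm1)$, where $P$ is the projection of $\zeta-u$ onto $[-\frac14,1]$. This family of states is invariant, and

$$\zeta_{n+1}=(1-\beta_n)\zeta_n+\beta_nP_n,\qquad u_{n+1}=u_n+\kappa\beta_nP_n. \tag{21}$$

The origin is a fixed point, so Assumption 1 holds. Since $F$ is Lipschitz, approaching the set of fixed points forces $F_n\to0$, and hence $(\zeta_n,u_n)\to0$. Near the origin, (21) is multiplication by $I-\beta_nJ$, where

$$J=\begin{pmatrix}0&1\\-\kappa&\kappa\end{pmatrix}.$$

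Consider cases 1 and 2. With $\bar\beta=\rho\bar\alpha$, we have $\sum\beta_n(\bar\beta-\beta_n)<\infty$.

If $\kappa<4$, then $\bar\beta=1$. Each linear step multiplies the positive definite form $\zeta^2-\zeta u+u^2/\kappa$ by $1-\kappa\beta_n(1-\beta_n)\in(0,1]$. These factors have a positive product. A small nonzero state therefore stays small and does not tend to zero.

If $\kappa\ge4$, then $\nu=2/\bar\beta$ is an eigenvalue of $J$, and $(1-\beta_n\nu)^2=1-\nu^2\beta_n(\bar\beta-\beta_n)$. These factors have a positive product from some index $n_0$ onwards, with $n_0=0$ in case 2. It suffices to be at a small nonzero eigenvector at time $n_0$. In case 1 we have $\beta_n\le2/3$, so each step (21) is a bounded continuous perturbation of an invertible linear map. It is surjective by Brouwer's theorem, and so this eigenvector can be reached.

In case 3 we have $3<\kappa\le4$ and $\bar\beta=1$. Take the sequence of period three with $(P_0,P_1,P_2)=(\frac12,-\frac14,-\frac14)$. Let $\zeta_n$ be the periodic solution of the first equation in (21), and put $u_0=\zeta_0-\frac12$. Then $u_n$ is periodic too. As $\beta\to1$,

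$$\zeta_1-u_1\to\frac{5-2\kappa}4,\qquad \zeta_2-u_2\to\frac{2-\kappa}4 .$$

Both limits are below $-\frac14$. For $\beta$ near 1, each $P_n$ is therefore the projection of $\zeta_n-u_n$, and the algorithm cycles. ■

The main result follows from these three theorems. Let $d_0$ be the distance from $(z_0,\lambda_0)$ to the set of fixed points.

*Theorem 5:* Let $\rho>0$ and let the step sizes satisfy (1). Then $(z_n,\lambda_n)$ approaches the set of fixed points, for every network satisfying Assumption 1 and every starting value, if and only if

$$\sum_{n=0}^\infty\alpha_n(\bar\alpha-\alpha_n)=\infty. \tag{22}$$

When (22) holds, the following are also true, with $C$ depending only on $\rho$.

1. The sequence $(z_n,\lambda_n)$ converges to a single fixed point. The sequence $W_n$ is bounded, and all its limit points solve (2).
2. For every $n$, $\ \Theta_n\min_{k\le n}\Delta_k^2\le Cd_0^2$.
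3. Suppose that $\alpha_n\le2/(3\rho)$ for all $n$, as (1) already implies when $\rho<3$. Then $\Theta_n\Delta_n^2\le Cd_0^2$ for every $n$, and both $\Delta_n$ and $|f(W_{n+1})-f_*|$ are $o(\Theta_n^{-1/2})$.

*Proof:* Necessity is case 1 of Theorem 4. For sufficiency, suppose first that all $\beta_n\le2/3$. We choose the parameters of Theorem 2.

If $\rho\le2/3$, take $b=\rho\bar\alpha\le2/3$ and $c=\rho^2$. Then $1-2c=(1-b)^2=1-\kappa c^2$ and $c(1+b+b^2)\le76/81$, so (9) holds.

If $\rho>2/3$, take $c=4/9$. All inequalities in (9) are strict at $b=2/3$, so they hold for some $b>2/3$ depending only on $\rho$. Then $b-\beta_n\ge(b-\frac23)(\rho\bar\alpha-\beta_n)$.

If instead some $\beta_n$ exceeds $2/3$, then $\rho\ge3$ and Theorem 3 applies. In every case we obtain, for every fixed point $s_*$ and every starting index $j$,

$$\sup_{n\ge j}|s_n-s_*|^2+\sum_{n\ge j}\alpha_n(\bar\alpha-\alpha_n)|F_n|^2\le C|s_j-s_*|^2. \tag{23}$$

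Since $\Delta_n\le\max\{1,\rho\}|F_n|$, statement 2 follows.

By (22) and (23), $s_n$ is bounded and $\liminf|F_n|=0$. Some subsequence of $s_n$ thus tends to a fixed point. Apply (23) to that point, with $j$ running along the subsequence. This shows that the whole sequence converges.

Translate the limit to the origin as before. Then

$$0\le g_n\le\langle y_n,x_n\rangle=\langle p_n,x_n\rangle-\langle\lambda_n,r_n\rangle,$$

and hence

$$f(W_{n+1})-f_*=\rho\big(g_n-\langle\lambda_*,r_n\rangle\big)=O(|F_n|). \tag{24}$$

The matrices $W_n$ are bounded because $T(W_n)$ is. Since $F_n\to0$, their limit points are feasible and optimal. This proves statement 1.

For statement 3 we use the summation argument of [11]. The sequence $\Psi_n$ of Theorem 2 is nonincreasing, so, with $\Theta_{-1}=0$ and $0\le j\le n$,

$$(\Theta_n-\Theta_{j-1})\Psi_n\le C\sum_{k\ge j}\theta_k\Psi_k .$$

Taking $j=0$, with the fixed point nearest to the starting value, gives $\Theta_n\Delta_n^2\le Cd_0^2$. Letting $n\to\infty$ and then $j\to\infty$ gives $\Theta_n\Psi_n\to0$. The cost estimate follows from (24). ■

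*Remark 1:* For $\kappa<4$, the map $I+F$ of the network in Theorem 4 is not nonexpansive in any inner-product norm. Indeed, $I-J$ has determinant one and nonreal eigenvalues, which forces the squared norm on the $(\zeta,u)$-plane to be a multiple of $\zeta^2-\zeta u+u^2/\kappa$. Where a generator limit is active, the linear part of the map is $(\zeta,u)\mapsto(0,u)$. This lengthens the vector $(1,2)$.

*Remark 2:* Small steps alone do not ensure convergence, since summable steps violate (22). A lower bound on the steps is therefore implicit in [1, Theorem 5]. The simulation in [1] uses $\rho=\alpha=1$, so that $\alpha=\bar\alpha$. By Theorem 4, that choice fails on some networks. With $\rho=1$, every sequence in $(0,2/3]$ with divergent sum converges under Assumption 1.

*Remark 3:* Case 2 of Theorem 4 shows that $\bar\alpha$ cannot be replaced by a larger number in (1) and (22) when $\rho\le2/3$ or $\rho\ge3$. Case 3 shows that the extra restriction in (1) cannot be dropped for all intermediate $\rho$. We do not claim that the endpoints $2/3$ and $3$ are optimal.

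## IV. Conclusions

For the distributed OPF algorithm of [1], with steps varying freely in the explicit range (1), a single series decides whether convergence holds on all networks with a saddle point. The test uses only $\rho$ and the step sizes, so operators can check it without sharing network data. The range is the largest possible for $\rho\le2/3$ and $\rho\ge3$, and a last-iterate rate holds when also $\alpha_n\le2/(3\rho)$. Two questions remain open: the largest range for $2/3<\rho<3$, and whether the last-iterate rate persists for steps up to $1/\rho$.
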